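# COMPUTING EQUILIBRIA OF HIERARCHICAL NASH GAMES WITH UNKNOWN ROSEN WEIGHTS: POLYNOMIAL ORACLE COMPLEXITY WHERE VARIATIONAL EQUILIBRIA ARE INTRACTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a game in $p$ variables that is played over the equilibrium set of a second, lower-level game. Payoffs are Lipschitz, possibly nonsmooth, and convex in each player's own variables. Neither game has to be monotone: each must only become monotone once its payoffs are multiplied by unknown weights from a known interval $[1,\rho]$. We give a deterministic method that computes a normalized equilibrium, with weights of its own choosing, up to a gap $\delta$ at both levels. The number of subgradient and projection calls is polynomial in $p$ and $\log(\rho/\delta)$. In the same class, for every fixed $\rho>1$ and inverse-polynomial accuracy, variational equilibria require exponentially many calls of any deterministic method, and they are PPAD-hard for quadratic payoffs. Our main tool turns membership tests into separating hyperplanes when positive and negative answers refer to different members of a nested family of convex sets.

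**Key words.** Generalized Nash Equilibrium Problems, Hierarchical Programming, Non-Variational Equilibria, Ellipsoid Method, Complexity Bounds

**MSC codes.** 90C33, 90C60, 91A10, 91A65, 65K15

## 1. Introduction.

We deal with hierarchical Generalized Nash Equilibrium Problems (GNEP), in which upper-level players compete over the equilibrium set of a lower-level Nash Equilibrium Problem (NEP). Lampariello, Sagratella and Sasso [14] analyze this model with nonsmooth payoffs. Assuming both games to be monotone, they approximate variational equilibria by a Tikhonov method in $\mathcal O(\delta^{-4})$ iterations. They leave the computation of non-variational equilibria to future research.

Multiplying one player's payoff by a positive constant changes no equilibrium at either level. It can, however, destroy monotonicity, and it can change which equilibria are variational. The assumption that does not depend on the players' units goes back to Rosen [18]: the game is monotone after *some* positive rescaling of the payoffs. It covers weighted potential games with a smooth convex potential, and smooth convex-concave zero-sum games whose players use different units. We impose it at both levels and take the weights to be unknown, except that they lie in $[1,\rho]$.

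The usual approach then breaks down. The Tikhonov path can converge to a point that is not an equilibrium (Example 2.4). Identifying the weights can take exponentially many oracle calls (Example 2.5). Computing a variational equilibrium also takes exponentially many calls, even with two players at each level (Theorem 6.1).

Our main result is that the hierarchical game is nevertheless tractable, provided that non-variational equilibria are accepted. A normalized equilibrium can be computed up to a gap $\delta$ at both levels with $\operatorname{poly}(p,\log(\rho/\delta))$ oracle calls (Theorem 5.2). If the lower level is monotone as it stands, $\mathcal O(M^2p^2\log^2(p\rho/\delta))$ calls suffice, where $M$ is the number of upper-level players (Theorem 3.4). No bound that is polynomial in $p$ and independent of $\rho$ holds in general (Theorem 6.3).

The two levels call for different ideas. At the upper level, a trial weight vector yields either an equilibrium or a linear inequality that separates it from the true weights. At the lower level this is not enough, because wrong weights can produce an equilibrium without any visible failure and still select the wrong one. There we exploit the fact that one question can be answered without the weights: whether a product of balls contains an approximate equilibrium. The answers are inconsistent, since "yes" refers to a larger tolerance than "no", and the two tolerance sets can be far apart. We prove that such tests still yield separating hyperplanes at polynomial cost (Theorem 4.4).

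As for earlier work, the complexity results for hierarchical variational inequalities in [5, 7, 9, 14, 19] assume monotonicity at both levels. Non-variational equilibria are computed in [11, 15] from explicit shared constraints, without polynomial bounds, and general concave games are PPAD-complete [17]. When the weights are known, a polynomial bound follows by combining Tikhonov regularization with the accuracy certificates of [16], which we also use. On a product of strategy sets, *one* equilibrium can be found without knowing the weights, see [10] for socially concave games and [1] for harmonic games. These results cover neither shared constraints nor selection among equilibria. Optimization from membership tests is due to Yudin and Nemirovskii, see [12, Chapter 4], and we borrow the flat-cone and polarity arguments of that theory. It requires tests that are accurate for one fixed body, just as approximately convex optimization [3] requires uniformly small errors. To the best of our knowledge, Theorems 3.4, 4.4 and 5.2 are new.

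Section 2 describes the model. Section 3 gives the search over weights, and section 4 the reduction from tests to separation. Section 5 combines them, and section 6 contains the lower bounds.

## 2. The hierarchical model with unknown weights.

Throughout, $p\ge2$, $\mathbb B$ is the closed Euclidean unit ball, $P_X$ is the projection on $X$, and $\rho\ge1$ is known.

### 2.1. The lower-level NEP.

Player $\nu=1,\dots,N$ controls a block $y^\nu\in Y_\nu$ of $y\in\mathbb R^p$ and minimizes $\theta^l_\nu(y^\nu,y^{-\nu})$, where $\theta^l_\nu:\mathbb R^p\to\mathbb R$. We set

$$Y\triangleq Y_1\times\dots\times Y_N,\qquad F(y)\triangleq\big[\partial_{y^\nu}\theta^l_\nu(y)\big]_{\nu=1}^N,$$

and denote by $E$ the set of Nash equilibria. For $s\in\mathbb R^N$, the diagonal matrix $S$ multiplies block $\nu$ by $s_\nu$.

**Assumptions A**

- **A1** every $Y_\nu$ is nonempty, convex and compact, and $Y\subseteq\mathbb B$;
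- **A2** every $\theta^l_\nu$ is convex in $y^\nu$ and $1$-Lipschitz on $2\mathbb B$;
- **A3** $SF$ is monotone on $Y$ for some unknown $s\in[1,\rho]^N$.

The set $E$ is nonempty by [18, Theorem 1]. We fix $s$ as in **A3** and define

$$\psi(y)\triangleq\sup\{(Sf)^\top(y-v):\ v\in Y,\ f\in F(v)\},\qquad E(\varepsilon)\triangleq\{y\in Y:\ \psi(y)\le\varepsilon\}.$$

No algorithm below evaluates $\psi$. The next lemma is proved in Appendix A.1.

LEMMA 2.1. *Under Assumptions **A**, $\psi$ is convex, $\rho\sqrt N$-Lipschitz, nonnegative on $Y$ and zero on $E$. At $y\in Y$, no lower-level player can gain more than $3\sqrt{\psi(y)}$ by deviating. In particular, $E=E(0)$ is convex and compact.*

### 2.2. The upper-level GNEP.

The same variables are split among $M$ upper-level players, by a partition that need not be related to the first one. Player $\mu$ minimizes $\theta^u_\mu(x^\mu,x^{-\mu})$ subject to $(x^\mu,x^{-\mu})\in E$, where $\theta^u_\mu:\mathbb R^p\to\mathbb R$. A point of $E$ that solves all these problems is an *equilibrium of the hierarchical GNEP*. We set $G(x)\triangleq[\partial_{x^\mu}\theta^u_\mu(x)]_{\mu=1}^M$. For $r\in\mathbb R^M$, the matrix $R$ multiplies block $\mu$ by $r_\mu$.

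**Assumptions B**

- **B1** every $\theta^u_\mu$ is convex in $x^\mu$ and $1$-Lipschitz on $2\mathbb B$;
- **B2** $R^*G$ is monotone on $Y$ for some unknown $r^*\in[1,\rho]^M$.

The unit radius and Lipschitz constants are normalizations. Up to scaling, the model of [14] is contained in the case $\rho=1$.

DEFINITION 2.2. *A pair $(z,r)\in Y\times[1,\rho]^M$ is a $\delta$-solution if*

$$\theta^l_\nu(z)-\theta^l_\nu(v^\nu,z^{-\nu})\le\delta,\qquad\forall v^\nu\in Y_\nu,\quad\nu=1,\dots,N,\tag{2.1}$$

$$\sum_{\mu=1}^Mr_\mu\big[\theta^u_\mu(z)-\theta^u_\mu(v^\mu,z^{-\mu})\big]\le\delta,\qquad\forall v\in E.\tag{2.2}$$

*It is variational if $r=(1,\dots,1)$.*

For $\delta=0$ these are Rosen's normalized equilibria, and the variational ones are those studied in [14]. As in [14], condition (2.2) is one-sided and refers to the exact set $E$. The following result, proved in Appendix A.2, justifies the definition.

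PROPOSITION 2.3. *Under Assumptions **A** and **B**, let $(z_k,r_k)$ be $\delta_k$-solutions with $\delta_k\to0$. Every cluster point of $\{z_k\}$ is an equilibrium of the hierarchical GNEP.*

### 2.3. The oracle.

An oracle call returns either a projection on $Y$, or the values at a point $y\in Y$ of fixed selections $f(y)\in F(y)$ and $g(y)\in G(y)$. Each block of $f$ and $g$ has norm at most $1$. We work in exact real arithmetic. A method has *polynomial cost* if it uses polynomially many oracle calls, arithmetic operations, square roots, and solutions of explicit linear programs of polynomial dimension.

The following examples are stated up to normalization.

*Example 2.4 (the Tikhonov path selects a wrong point).* Let $Y=[-2,2]^2$, $\theta^l_1=\frac12(y^1+y^2)^2$ and $\theta^l_2=(y^1+y^2)^2$. Then **A3** holds with $s=(2,1)$, and $E=\{y\in Y:y^1+y^2=0\}$. A single upper-level player minimizes $\frac12\|y-(1,1)\|^2$, so the only equilibrium is the origin. The unique solution of the variational inequality for $F+\eta G$ on $Y$ is $(1,1)-\frac2{3+\eta}(1,2)$. It tends to $(\frac13,-\frac13)$ as $\eta\to0$.

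*Example 2.5 (the weights cannot be identified).* Let $Y=\mathbb B\times[0,1]\subset\mathbb R^n\times\mathbb R$, and let $b(x)=\max\{0,w^\top x-\frac12\}$ for a hidden unit vector $w$. Take $\theta^l_1=\max\{0,y\}\,b(x)$ and $\theta^l_2=-t\,y\,b(x)$, with $t\in\{1,2\}$. Then $SF$ is monotone exactly when $s_1=ts_2$. Queries with $w^\top x<\frac12$ reveal nothing about $t$. For $x\in\mathbb B$, the unit vectors $w$ with $w^\top x\ge\frac12$ have normalized measure at most $e^{-n/8}$ [2, Lemma 2.2]. Hence a deterministic method needs $e^{n/8}$ calls to find valid weights.

## 3. On the search over weights.

We use the central-cut ellipsoid method in $\mathbb R^d$. At step $t$ it presents a center $a_t$, receives a vector $e_t\ne0$, and keeps the half-space $\{v:e_t^\top(v-a_t)\le0\}$. The standard volume estimate [12, Chapter 3] reads as follows.

LEMMA 3.1. *Start from a ball of radius $\varrho_1$. After*

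$$T(d,\varrho_1/\varrho_0)\triangleq\lfloor2d(d+1)\ln(\varrho_1/\varrho_0)\rfloor+1$$

*steps, no ball of radius $\varrho_0$ inside the initial ball lies in all the half-spaces kept.*

In view of section 5, we allow the feasible set to grow during a run.

**Assumptions C**

- **C1** $W\subseteq[1,\rho]^m$ is a known box, and $h_1,\dots,h_m:Y\to2\mathbb B$ can be evaluated. Writing $h^r\triangleq\sum_ir_ih_i$, the map $h^{r^*}$ is monotone for some unknown $r^*\in W$.
- **C2** $\sigma\in(0,1)$, $\tau\triangleq\sigma^3/(18m\rho\sqrt p)$, $\omega\in(0,\tau]$ and $T\triangleq T(p,2\sqrt p/(\tau\omega))$. The sets $C_0\subseteq\dots\subseteq C_T\subseteq Y+\tau\mathbb B$ are convex, and $C_0$ contains a ball of radius $\omega$.
- **C3** Given $a\in\mathbb R^p$ and $1\le t\le T$, a routine either correctly declares $a\in C_t$, or returns $e\neq0$ with $e^\top(v-a)\le0$ for all $v\in C_{t-1}$.

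The *basic choice* is $\omega=\tau$ and $C_t=Y+\tau\mathbb B$ for all $t$. Its routine computes $e=a-P_Y(a)$ and declares membership if $\|e\|\le\tau$.

THEOREM 3.2. *Under **A1** and Assumptions **C**, one can compute $r\in W$, points $y_t\in Y$ and a convex combination $z=\sum_t\lambda_ty_t$ such that*

$$\operatorname{dist}(z,C_T)\le\tau,\qquad\sum_t\lambda_t\|y_t-z\|\le2\sigma,\tag{3.1}$$

$$\sum_t\lambda_t\,h^r(y_t)^\top(y_t-v)\le4\sigma,\qquad\forall v\in C_0.\tag{3.2}$$

*This takes $\mathcal O(m^2T\log(2m\rho/\sigma))$ projections, evaluations of $(h_1,\dots,h_m)$ and calls of the routine.*

*Proof.* **Inner run.** Fix $r\in W$. Run $T$ ellipsoid steps from $2\sqrt p\,\mathbb B$, keeping an initially empty list of stored inequalities. At the center $a_t$, proceed as follows.

1. If $a_t$ violates a stored inequality, cut with the normal of that inequality.
2. Otherwise call the routine with $(a_t,t)$. If it returns $e_t$, cut with $e_t$ and store the inequality $e_t^\top(v-a_t)\le0$.
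3. If it declares $a_t\in C_t$, call $t$ *productive*. Set $y_t=P_Y(a_t)$ and cut with $d_t=h^r(y_t)+\sigma y_t$, or with any nonzero vector if $d_t=0$.

At productive steps, $\|y_t-a_t\|\le\tau$ and $\|d_t\|\le3m\rho$.

Let $P$ be the set of points of $[-2,2]^p$ that satisfy all stored inequalities. Then $C_0\subseteq P$. Moreover, *every productive center $a_t$ belongs to $P$*. It satisfies the earlier inequalities because of step 1. It satisfies an inequality stored at a later step $j$ because $a_t\in C_t\subseteq C_{j-1}$.

Let $v\in P$. The set $(1-\tau)v+\tau C_0\subseteq P$ contains a ball of radius $\tau\omega$. By Lemma 3.1, some point $v'$ of this ball violates a cut, and the cut must come from a productive step $t$. Since $\|v'-v\|\le4\tau\sqrt p$ and $d_t^\top(a_t-v')\le0$, we get $d_t^\top(y_t-v)\le15m\rho\tau\sqrt p$. By the minimax theorem, a linear program gives a probability vector $\lambda$ on the productive steps with

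$$\sum_t\lambda_td_t^\top(y_t-v)\le15m\rho\tau\sqrt p,\qquad\forall v\in P.\tag{3.3}$$

The right-hand side is at most $\sigma^3$, and $|y_t^\top(y_t-v)|\le3$ for $v\in C_0$. This proves (3.2).

The point $\sum_t\lambda_ta_t$ lies in $P\cap C_T$ and within distance $\tau$ of $z$. This proves the first part of (3.1). Inserting the same point in (3.3), we obtain

$$r^\top q+\sigma V=\sum_t\lambda_td_t^\top(y_t-z)\le18m\rho\tau\sqrt p=\sigma^3,$$

where

$$q_i\triangleq\sum_t\lambda_th_i(y_t)^\top(y_t-z),\qquad V\triangleq\sum_t\lambda_t\|y_t-z\|^2.$$

If $V\le4\sigma^2$, the second part of (3.1) holds and the run *succeeds*. Otherwise $r^\top q<-3\sigma^3$. On the other hand, monotonicity gives

$$(r^*)^\top q=\sum_t\lambda_th^{r^*}(y_t)^\top(y_t-z)\ge\sum_t\lambda_th^{r^*}(z)^\top(y_t-z)=0.$$

Thus a failed run separates $r$ from $r^*$. Note that $\|q\|\le4\sqrt m$.

**Outer search.** Put $\zeta=\sigma^3/(4\sqrt m)$, and run the ellipsoid method in $\mathbb R^m$ from $2\rho\sqrt m\,\mathbb B$. At a center $b$, let $r=P_W(b)$. If $\|b-r\|>\zeta$, cut with $e=b-r$. Otherwise perform the inner run for $r$. Stop if it succeeds, and cut with $e=-q$ if it fails.

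Every $r'\in r^*+\zeta\mathbb B$ survives both kinds of cut. In the first case, $e^\top(r'-b)\le-\|e\|^2+\zeta\|e\|\le0$. In the second,

$$e^\top(r'-b)\le q^\top r-q^\top r^*+2\zeta\|q\|\le-\sigma^3.$$

By Lemma 3.1, some inner run succeeds within $T(m,2\rho\sqrt m/\zeta)$ outer steps. ∎

The vector $r$ returned need not make $h^r$ monotone. What replaces monotonicity is the concentration of the points $y_t$ in (3.1).

LEMMA 3.3. *Assume **A1** and **B1**, and let $y_t$, $\lambda_t$, $z$ satisfy the second inequality in (3.1). For all $r\in[1,\rho]^M$ and $v\in Y$,*

$$\sum_\mu r_\mu\big[\theta^u_\mu(z)-\theta^u_\mu(v^\mu,z^{-\mu})\big]\le\sum_t\lambda_t\big(Rg(y_t)\big)^\top(y_t-v)+4M\rho\sigma.$$

*Proof.* The function $y\mapsto\theta^u_\mu(y)-\theta^u_\mu(v^\mu,y^{-\mu})$ is $2$-Lipschitz on $Y$. By convexity, it is at most $g^\mu(y)^\top(y^\mu-v^\mu)$. Compare its values at $z$ and at $y_t$, average over $t$, and sum with weights $r_\mu$. ∎

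This already settles the case where only the upper-level weights are unknown.

THEOREM 3.4. *Let Assumptions **A** and **B** hold with $s=(1,\dots,1)$, and let $\delta\in(0,1)$. A $\delta$-solution can be computed with $\mathcal O(M^2p^2\log^2(p\rho/\delta))$ oracle calls.*

*Proof.* Let $\eta=\delta^2/(36\rho p)$ and $\sigma=\eta\delta/8$. Apply Theorem 3.2 with the basic choice and $W=\{1\}\times[1,\rho]^M$. The first map is $f/\sqrt N$, and the others are the blocks $\eta g^\mu$ padded with zeros. We obtain

$$\sum_t\lambda_t\big(f(y_t)/\sqrt N+\eta Rg(y_t)\big)^\top(y_t-v)\le4\sigma,\qquad\forall v\in Y.$$

Monotonicity of $F$ gives $\psi(z)\le\sqrt N(4\sigma+2\eta\rho\sqrt M)\le\delta^2/9$, so (2.1) follows from Lemma 2.1. For $v\in E$ we have $f(y_t)^\top(y_t-v)\ge-\psi(v)=0$. By Lemma 3.3, the left-hand side of (2.2) is then at most $4\sigma/\eta+4M\rho\sigma\le\delta$. ∎

*Remark 3.5.* Taking $N=1$ and $\theta^l_1=0$ gives Rosen's setting, with an arbitrary compact convex shared set $E=Y$. There the output is exactly feasible, and no player can gain more than $\delta$ by a feasible deviation.

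## 4. On separation from inconsistent membership tests.

This section does not involve games.

DEFINITION 4.1. *A ladder is a finite family of compact convex sets $K_0\subseteq K_1\subseteq\cdots$ in $\mathbb R^p$, together with a test. On input $(a,j)$, the test answers either "in", which guarantees $a\in K_{j+1}$, or "out", which guarantees $a\notin K_j$.*

Either answer is allowed on $K_{j+1}\setminus K_j$, and we assume no upper bound on the distance between consecutive sets. We first obtain a coarse separation result and then make it accurate by changes of coordinates. Let

$$\Gamma\triangleq32p^{3/2},\quad n\triangleq\lceil8\Gamma\rceil,\quad\alpha\triangleq\frac1{16\sqrt p\,\Gamma},\quad D\triangleq\Big\lceil\frac{4\ln\Gamma}{\alpha^2}\Big\rceil,\quad\Delta_0\triangleq n(D+1).$$

LEMMA 4.2. *Let $K_0,\dots,K_{\Delta_0}$ be a ladder with $\mathbb B\subseteq K_0$, and let $\|b\|\le\Gamma$. With at most $n+2pD$ tests, one either certifies $b/2\in K_{\Delta_0}$, or finds a unit vector $u$ such that*

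$$u^\top(b-x)\ge\tfrac12,\qquad\forall x\in K_0\cap\Gamma\mathbb B.$$

*Proof.* **Going up the ladder.** Let $b_i=ib/(2n)$. Test $(b_i,\,i(D+1)-1)$ for $i=1,\dots,n$. If all answers are "in", then $b/2\in K_{\Delta_0}$. Otherwise let $i$ be the first index with answer "out", and put $\ell=(i-1)(D+1)$. Then $b_{i-1}\in K_\ell$ and $b_i\notin K_{\ell+D}$. The point $o=(1-\frac1n)b_{i-1}$ satisfies

$$o+\tfrac1n\mathbb B\subseteq K_\ell,\qquad\|b_i-o\|\le\Gamma/n\le\tfrac18.$$

**Going down the ladder.** We maintain a point $v\notin K_j$, starting from $v=b_i$ and $j=\ell+D$. Let $d=\|v-o\|$ and $u=(v-o)/d$, and choose an orthonormal basis $e_1,\dots,e_{p-1}$ of $u^\perp$. Test, with index $j-1$, the points

$$v_k^\pm=v-\alpha^2d\,u\pm\alpha d\,e_k,\qquad k=1,\dots,p-1.$$

If one of them is "out", make it the new $v$ and decrease $j$ by one. This multiplies $d^2$ by $1-\alpha^2+\alpha^4\le e^{-\alpha^2/2}$. After $D$ such moves we would have $v\notin K_\ell$ and $\|v-o\|\le1/n$, which is impossible. Hence at some stage all answers are "in". At that stage $v\notin K_j$, while all the $v_k^\pm$ belong to *the same set* $K_j$.

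**The cut.** Let $x\in K_j$, and write $x-v=\beta u+\sum_k\gamma_ke_k$. If $\beta>\alpha\|\gamma\|_1$, the point $v-(\alpha^2d/\beta)(x-v)$ lies in the convex hull of the $v_k^\pm$. Then $v$ lies between that point and $x$, contradicting $v\notin K_j$. Therefore

$$u^\top(x-v)\le\alpha\sqrt p\,\|x-v\|.$$

Since $\|v\|\le\Gamma$ and $d\le\frac18$, it follows that

$$u^\top x\le u^\top o+\tfrac14,\qquad\forall x\in K_0\cap\Gamma\mathbb B.$$

Taking $x=u$ gives $u^\top o\ge\frac34$. As $o$ lies on the segment $[0,b/2]$, we have $u^\top b\ge2u^\top o$. Thus $u^\top(b-x)\ge u^\top o-\frac14\ge\frac12$. ∎

For $\omega\in(0,1]$ we set

$$k_1\triangleq\lceil2\Gamma\ln(32/\omega)\rceil,\qquad k_2\triangleq\lceil pk_1+p\log_2(2/\omega)\rceil+1,\qquad\Delta\triangleq k_2\Delta_0.\tag{4.1}$$

Thus $\Delta=\mathcal O(p^8\log p\,\log(2/\omega))$.

LEMMA 4.3. *Let $K_0,\dots,K_\Delta\subseteq2\mathbb B$ be a ladder, and let a point $w_0$ with $w_0+\omega\mathbb B\subseteq K_0$ be given. For any $c\in\mathbb R^p$, with $\operatorname{poly}(p,\log(2/\omega))$ tests and operations, one can compute $w\in K_{\Delta-1}$ such that*

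$$c^\top w\ge\max_{x\in K_0}c^\top x-\omega\|c\|/8.$$

*Proof.* Assume $c\ne0$, and let $x^*$ maximize $c^\top x$ over $K_0$. We maintain an index $j$ and an ellipsoid $w+A\mathbb B\subseteq K_j$, starting from $j=0$ and $w_0+\omega\mathbb B$. Each round uses the coordinates $\xi=A^{-1}(x-w)$, in which the ellipsoid is $\mathbb B$. Let $\xi^*$ be the image of $x^*$, and let $\tilde c=A^\top c$. The current *gap* is $c^\top(x^*-w)=\tilde c^\top\xi^*$.

**Search.** Consider the nonempty ones among the $2p$ sets

$$Z_i^\pm=\{b:\ \|b\|_\infty\le32p,\ \ b_i=\pm32p,\ \ \tilde c^\top b\ge0\}\subseteq\Gamma\mathbb B.$$

For each such set $Z$, start from any $b\in Z$ and apply Lemma 4.2 to the image of the ladder $K_j,\dots,K_{j+\Delta_0}$. Whenever a vector $u$ is returned, replace $b$ by $P_Z(b-u/2)$ and repeat, for at most $16\Gamma^2+1$ applications. Projecting on $Z$ is a one-multiplier problem that can be solved by sorting. The search *succeeds* if some $b/2$ is certified.

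We claim that the search succeeds if the gap is positive and $\|\xi^*\|>\Gamma$. In that case $\xi^\circ=32p\,\xi^*/\|\xi^*\|_\infty$ lies on $[0,\xi^*]$. It therefore belongs to the image of $K_j$, and also to one of the sets $Z$. Each update in that set satisfies

$$\|P_Z(b-u/2)-\xi^\circ\|^2\le\|b-\xi^\circ\|^2-u^\top(b-\xi^\circ)+\tfrac14\le\|b-\xi^\circ\|^2-\tfrac14.$$

So there are at most $16\Gamma^2$ updates, which proves the claim.

**Enlargement.** A successful search gives a point $\xi$ in the image of $K_{j+\Delta_0}$ with $\|\xi\|\ge16p$ and $\tilde c^\top\xi\ge0$. With $t=1/(2p)$, take as the new ellipsoid

$$\Big\{(1-t)b+\frac t2\Big(1+\frac{\xi^\top b}{\|\xi\|}\Big)\xi:\ b\in\mathbb B\Big\}\subseteq\operatorname{conv}(\mathbb B\cup\{\xi\}),$$

and increase $j$ by $\Delta_0$. The new center is $t\xi/2$, so the gap does not increase. The volume is multiplied by $(1-t)^{p-1}(1-t+t\|\xi\|/2)\ge2$.

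**Contraction.** After an unsuccessful search, the gap is at most $\Gamma\|\tilde c\|$. Take as the new ellipsoid the ball of radius $\frac12$ centered at $\tilde c/(2\|\tilde c\|)$, and keep $j$. The gap decreases by $\|\tilde c\|/2$, so its positive part is multiplied by at most $1-1/(2\Gamma)$. The volume is multiplied by $2^{-p}$.

**Counting.** Stop after $k_1$ contractions. The initial gap is at most $4\|c\|$, so the final one is at most $\omega\|c\|/8$. A $k_2$-th enlargement would produce an ellipsoid in $K_\Delta$ with volume at least $\omega^p2^{k_2-pk_1}\operatorname{vol}(\mathbb B)>\operatorname{vol}(2\mathbb B)$, which is impossible. Hence $j\le\Delta-\Delta_0$ throughout, and there are fewer than $k_1+k_2$ rounds. ∎

THEOREM 4.4. *In the setting of Lemma 4.3, assume also that $K_{\Delta-1}+\omega\mathbb B\subseteq K_\Delta$. Given $a\in\mathbb R^p$, with $\operatorname{poly}(p,\log(2/\omega))$ tests and operations, one can either correctly declare $a\in K_\Delta$, or find $e\ne0$ with $e^\top(x-a)\le0$ for all $x\in K_0$.*

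*Proof.* If $\|a\|>2$, return $e=a$. Otherwise run $T(p,16/\omega)$ ellipsoid steps from $2\mathbb B$ in the space of normals. At a center $c$ with $\|c\|>2$, cut with $c$. At any other center, compute $w$ by Lemma 4.3 and distinguish three cases.

- If $c^\top(a-w)\ge\omega/4$, return $e=c$. Indeed, $c\neq0$ and $c^\top x\le c^\top w+\omega/4\le c^\top a$ on $K_0$.
- If $w=a$, declare $a\in K_\Delta$.
- Otherwise, cut with $w-a$.

If all steps are completed, declare $a\in K_\Delta$.

Suppose that this last declaration is wrong. Then $\operatorname{dist}(a,K_{\Delta-1})>\omega$, so some unit vector $c^*$ satisfies $(c^*)^\top(a-x)\ge\omega$ for all $x\in K_{\Delta-1}$. For every $c'\in c^*+\frac\omega8\mathbb B$ and every cut of the third kind,

$$(c')^\top(a-w)\ge\omega/2>c^\top(a-w).$$

This ball also lies in $2\mathbb B$. It therefore survives all cuts, contradicting Lemma 3.1. ∎

## 5. On the solution of the hierarchical GNEP.

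We now build a ladder around $E$. Because $Y$ is a product, an inequality obtained with trial weights can be transferred to the true ones. The observation that individual regrets do not depend on the weights is the one behind [10].

LEMMA 5.1. *Under Assumptions **A**, let $\varepsilon\in(0,1)$ and $\eta\in[0,1]$, and let $\pi_\nu$ be explicit convex $1$-Lipschitz functions of $y^\nu$. With $\mathcal O(N^2p^2\log^2(p\rho/\varepsilon))$ oracle calls, one can compute $z\in Y$ such that*

$$\psi(z)\le\varepsilon+2N\rho\eta,\tag{5.1}$$

$$\eta\sum_\nu s_\nu\big[\pi_\nu(z^\nu)-\pi_\nu(v^\nu)\big]\le\varepsilon+\psi(v),\qquad\forall v\in Y.\tag{5.2}$$

*Proof.* Let $h_\nu(y)$ have $\nu$-th block $f^\nu(y)+\eta\xi^\nu(y)$, where $\xi^\nu(y)\in\partial\pi_\nu(y^\nu)$, and zeros elsewhere. Then $h^s$ is monotone. Apply Theorem 3.2 with the basic choice, $W=[1,\rho]^N$ and $\sigma=\varepsilon/(4N^2\rho^2)$.

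Fix $v\in Y$ and $\nu$, and insert $(v^\nu,z^{-\nu})\in Y$ in (3.2). By (3.1), each block other than $\nu$ contributes at least $-4\rho\sigma$. Since the trial weight of player $\nu$ is at least $1$,

$$\sum_t\lambda_th_\nu(y_t)^\top(y_t-v)\le4N\rho\sigma.$$

Multiply by $s_\nu$, sum over $\nu$, and use the convexity of $\pi_\nu$. This gives

$$\sum_t\lambda_t\big(Sf(y_t)\big)^\top(y_t-v)+\eta\sum_\nu s_\nu\big[\pi_\nu(z^\nu)-\pi_\nu(v^\nu)\big]\le\varepsilon.$$

By **A3**, the first term is at least $(Sf_v)^\top(z-v)$ for every $f_v\in F(v)$. The second term is at least $-2N\rho\eta$, so (5.1) follows. The first term is also at least $-\psi(v)$, which gives (5.2). ∎

Let $Q\triangleq\{x:\|x^\nu\|\le1,\ \nu=1,\dots,N\}$, so that $\mathbb B\subseteq Q\subseteq\sqrt N\,\mathbb B$.

PROPOSITION 5.2. *Under Assumptions **A**, let $\omega,\tau\in(0,1)$ and $J\in\mathbb N$, and define*

$$\Lambda\triangleq5N\rho/\omega,\qquad\varepsilon_j\triangleq\tau\Lambda^{j-J},\qquad K_j\triangleq E(\varepsilon_j)+(j+1)\omega Q,\qquad j=0,\dots,J.$$

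*These sets form a ladder with $K_j+\omega\mathbb B\subseteq K_{j+1}$. A test, as well as the computation of a point $w_0$ with $w_0+\omega\mathbb B\subseteq K_0$, takes $\mathcal O(N^2p^2\log^2(p\rho/\varepsilon_0))$ oracle calls.*

*Proof.* The sets are compact and convex by Lemma 2.1, and the inclusions are clear. Lemma 5.1 with $\eta=0$ and $\varepsilon=\varepsilon_0$ provides $w_0$.

To test $(a,j)$, apply Lemma 5.1 with

$$\varepsilon=\varepsilon_j,\qquad\eta=2\varepsilon_j/\omega\le\varepsilon_{j+1}<1,\qquad\pi_\nu(y^\nu)=\max\{0,\|y^\nu-a^\nu\|-(j+1)\omega\}.$$

Answer "in" if $a-z\in(j+2)\omega Q$, and "out" otherwise.

By (5.1), $\psi(z)\le(1+4N\rho/\omega)\varepsilon_j\le\varepsilon_{j+1}$, so "in" implies $a\in K_{j+1}$. Now suppose that $a\in K_j$. Then some $v\in E(\varepsilon_j)$ has $\pi_\nu(v^\nu)=0$ for all $\nu$. By (5.2), $\pi_\nu(z^\nu)\le2\varepsilon_j/\eta=\omega$ for all $\nu$, so the answer is "in". ∎

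Each rung multiplies the tolerance by the same factor $\Lambda$. A ladder of polynomial length therefore keeps $\log(1/\varepsilon_0)$ polynomial. This leads to the main result, which shares its number with the proposition that supplies its ladder.

THEOREM 5.2. *Under Assumptions **A** and **B**, for every $\delta\in(0,1)$, a deterministic method that knows $\rho$, but neither $s$ nor $r^*$, computes a $\delta$-solution at a cost polynomial in $p$ and $\log(\rho/\delta)$.*

*Proof.* **Parameters.** Let $m=M$ and $\sigma=\delta/(8M\rho)$, and take $\tau$ as in **C2**. For a given $\omega$, let $T$ be as in **C2**, let $\Delta$ be as in (4.1), and put $J=T\Delta$. Choose for $\omega$ the largest power of $\frac12$ with

$$(J+1)\,\omega\sqrt N\le\tau.\tag{5.3}$$

Since $J\le\operatorname{poly}(p)\log^2(2/(\tau\omega))$, we have $\log(1/\omega)=\mathcal O(\log(p\rho/\delta))$.

**Method.** Take the ladder of Proposition 5.2 and set $C_t=K_{t\Delta}$. By (5.3),

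$$E\subseteq C_0\subseteq\dots\subseteq C_T\subseteq E(\tau)+\tau\mathbb B\subseteq Y+\tau\mathbb B,$$

so **C2** holds. Theorem 4.4, applied to $K_{(t-1)\Delta},\dots,K_{t\Delta}$, supplies the routine in **C3**. Let $h_\mu$ be the block $g^\mu$ padded with zeros, and let $W=[1,\rho]^M$. Then **C1** follows from **B2**. Let $(z,r)$ be the output of Theorem 3.2.

**Lower level.** By (3.1), $\operatorname{dist}(z,E(\tau))\le2\tau$. Hence $\psi(z)\le\tau+2\rho\sqrt N\tau\le\sigma^2$. By Lemma 2.1, no lower-level player gains more than $3\sigma\le\delta$.

**Upper level.** Since $E\subseteq C_0$, relation (3.2) and Lemma 3.3 bound the left-hand side of (2.2) by $4\sigma+4M\rho\sigma\le\delta$.

**Cost.** Theorem 3.2 calls the routine polynomially many times, and each call makes polynomially many tests. All inner runs reuse the same ladder. A test has cost polynomial in $p$ and $\log(\rho/\varepsilon_0)$, and

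$$\log(1/\varepsilon_0)=J\log\Lambda+\log(1/\tau)$$

is polynomial in $p$ and $\log(\rho/\delta)$. ∎

*Remark 5.3.* The polynomial in Theorem 5.2 has a large degree, which we have not tried to reduce. The theorem establishes tractability and is not meant as a practical scheme. By Proposition 2.3, its outputs cluster only at exact equilibria of the hierarchical GNEP as $\delta\to0$.

## 6. Lower Complexity Bounds.

We first show that the weights in Theorems 3.4 and 5.2 must be left to the algorithm. We rely on two known results.

- There are absolute constants $L_0,\epsilon_0>0$ with the following property [13]. A deterministic method that finds $y$ with $\|y-\phi(y)\|_\infty\le\epsilon_0$, for every $\phi:[0,1]^n\to[0,1]^n$ that is $L_0$-Lipschitz in the maximum norm, needs $2^{\Omega(n)}$ evaluations of $\phi$.
- Computing a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with entries in $[0,1]$ is PPAD-hard [6].

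Forcing two players to copy each other through a shared constraint is a device known from min-max problems [4, 8].

THEOREM 6.1. *Fix a rational $\rho\in(1,2]$. Consider instances with $p$ even and $N=M=2$ that satisfy Assumptions **A** and **B** with the known weights $s=(1,1)$ and $r^*=(1,\rho)$, and with $R^*G$ strongly monotone. There is $c>0$ such that, for $\delta=p^{-c}$:*

***a)*** *every deterministic method that computes a variational $\delta$-solution needs $2^{\Omega(p)}$ oracle calls;*

***b)*** *computing a variational $\delta$-solution is PPAD-hard for quadratic payoffs and polyhedral $Y$.*

*Proof.* Let $X\subset\mathbb R^n$ be compact and convex with diameter $d$, and let $\Phi:\mathbb R^n\to\mathbb R^n$ be $K$-Lipschitz with $K\ge1$. At both levels, player 1 controls $x\in X$ and player 2 controls $y\in X$. Let $\theta^l_1=\theta^l_2=\frac12\|x-y\|^2$, so that $F$ is monotone and $E$ is the diagonal. With $a=\rho-1$, let

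$$\theta^u_1=\tfrac a2\|x\|^2+x^\top\big(\tfrac aK\Phi(y)-2\rho y\big),\qquad\theta^u_2=\tfrac a2\|y\|^2+2x^\top y.$$

In $R^*G$, the terms $-2\rho y$ and $2\rho x$ form a skew operator. For two points that differ by $(\xi,\upsilon)$, the monotonicity product of $R^*G$ is therefore at least

$$a\big(\|\xi\|^2+\|\upsilon\|^2-\|\xi\|\|\upsilon\|\big)\ge\tfrac a2\big(\|\xi\|^2+\|\upsilon\|^2\big).$$

Let $(x,y)$ be a variational $\delta$-solution, and let $L$ be a Lipschitz constant of the payoffs. By (2.1), $\|x-y\|\le\sqrt{2\delta}$. Hence $(y,y)$ satisfies (2.2) with $\delta'=\delta+4L\sqrt{2\delta}$. At $(y,y)$ the two blocks of $G$ add up to $\frac aK\Phi(y)$, so (2.2) reads

$$\tfrac aK\Phi(y)^\top(y-v)-a\|y-v\|^2\le\delta',\qquad\forall v\in X.$$

If $\delta'\le1$, taking $v=y+\sqrt{\delta'}(w-y)$ gives

$$\Phi(y)^\top(y-w)\le K(1/a+d^2)\sqrt{\delta'},\qquad\forall w\in X.\tag{6.1}$$

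For **a)**, take $X=[0,1]^n$ and $\Phi(y)=y-\phi(P_X(y))$. An oracle call is simulated by one evaluation of $\phi$, and (6.1) with $w=\phi(y)$ bounds $\|y-\phi(y)\|^2$.

For **b)**, given a bimatrix game $(A,B)$, take for $X$ the product of the two simplices, and let $\Phi(y_1,y_2)=(-Ay_2,-B^\top y_1)$. Then (6.1) bounds the sum of the two regrets.

In both cases $K$, $L$ and $d$ are polynomial in $n$. Normalizing the variables, and the payoffs by a common factor, changes $\delta$ by a polynomial factor and preserves the weights. Hence $\delta=p^{-c}$ suffices for a large enough $c$. ∎

*Remark 6.2.* Multiplying $\theta^u_2$ by $\rho$ in part b) gives instances that satisfy the assumptions of [14], with a strongly monotone upper level. For them, the normalized equilibrium with the prescribed weights $(\rho,1)$ is PPAD-hard to approximate. So even in the monotone model, non-variational equilibria with prescribed weights are intractable in general.

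Next, we show that the bound on the lower-level weights cannot be dropped.

THEOREM 6.3. *There is an absolute constant $\delta_0>0$ with the following property. For $p\ge3$, a deterministic method that computes a $\delta_0$-solution of every instance satisfying Assumptions **A** and **B** with $N=2$ and $M=1$ needs at least*

$$\min\big\{\log_2(\rho/6),\ e^{(p-2)/8}-1\big\}$$

*oracle calls.*

*Proof.* We omit a normalization by absolute constants. Player 1 controls $(t,x)\in[0,1]\times\mathbb B$, with $x\in\mathbb R^{p-2}$, and player 2 controls $y\in[-1,1]$. For $t^*\in[0,1]$ and a unit vector $w$, let $b(x)=\max\{0,w^\top x-\frac12\}$ and

$$\theta^l_1=\max\Big\{|t-t^*|,\ \frac{2-w^\top x}\rho\Big\}+\frac{b(x)^2}{2\rho},\qquad\theta^l_2=\tfrac12\big(y-b(x)\big)^2,\qquad\theta^u_1=-y.$$

Suppose that $b$ and $y$ change by $\beta$ and $\upsilon$ between two points. With $s=(\rho,1)$, the monotonicity product of $SF$ is at least $\beta^2+\upsilon^2-\beta\upsilon\ge0$, so **A3** holds. Every minimizer of $\theta^l_1$ has $x=w$, so $y=\frac12$ on $E$.

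Let a method make $k$ calls, with $k$ below the stated bound. Maintain an interval, initially $[0,1]$, and keep its longer part whenever a queried value of $t$ splits it. Answer $f=(\pm1,0,y)$, with the plus sign exactly when $t$ lies to the right of the interior of the updated interval.

Let $t^*$ be the midpoint of the final interval. All queries satisfy $|t-t^*|\ge2^{-k-1}>3/\rho$. By the measure bound in Example 2.5, some $w$ satisfies $w^\top x<\frac12$ at all queries and at the output. All answers are correct for this pair $(t^*,w)$.

At the output, (2.1) gives $y^2\le2\delta$, while (2.2) gives $y\ge\frac12-\delta$. These are incompatible for $\delta=1/16$. ∎

## 7. Conclusions.

The results of this paper are the following.

1. Hierarchical GNEPs with Lipschitz, player-convex payoffs that are monotone up to unknown weights in $[1,\rho]$ admit $\delta$-solutions at a cost polynomial in $p$ and $\log(\rho/\delta)$ (Theorem 5.2). The number of oracle calls is $\mathcal O(M^2p^2\log^2(p\rho/\delta))$ when the lower level is monotone (Theorem 3.4).
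2. In this class, for fixed $\rho>1$, variational equilibria are exponentially harder for deterministic methods than normalized equilibria with free weights (Theorem 6.1). Without a bound on the weights, selection itself takes exponentially many calls (Theorem 6.3).
3. Membership tests on a nested family of convex sets suffice for linear optimization and separation, with a loss of polynomially many rungs, however far apart consecutive sets may be (Lemma 4.3 and Theorem 4.4).

It remains open whether unknown lower-level weights can be handled with a polynomial of low degree, or with a dimension-free bound. We have not analyzed the effect of finite-precision arithmetic.

## Appendix A. Additional results.

**A.1. Proof of Lemma 2.1.** The function $\psi$ is a supremum of affine functions with slopes of norm at most $\rho\sqrt N$. Taking $v=y$ shows that $\psi\ge0$ on $Y$.

If $y\in E$, the players' optimality conditions give $f_y\in F(y)$ with $(f_y^\nu)^\top(v^\nu-y^\nu)\ge0$ for all $\nu$ and all $v\in Y$. By **A3**, $(Sf)^\top(y-v)\le(Sf_y)^\top(y-v)\le0$ for all $f\in F(v)$. Thus $\psi(y)=0$.

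Now let $y\in Y$, $w^\nu\in Y_\nu$ and $t\in(0,1]$. Put $v=(y^\nu+t(w^\nu-y^\nu),y^{-\nu})$ and take $f\in F(v)$. Then $s_\nu t\,(f^\nu)^\top(y^\nu-w^\nu)\le\psi(y)$. By **A2**,

$$\theta^l_\nu(y)-\theta^l_\nu(w^\nu,y^{-\nu})\le2t+(1-t)(f^\nu)^\top(y^\nu-w^\nu)\le2t+\psi(y)/t.$$

If $0<\psi(y)\le1$, take $t=\sqrt{\psi(y)}$. If $\psi(y)=0$, let $t\to0$. If $\psi(y)>1$, the claim holds because no gain exceeds $2$. ∎

**A.2. Proof of Proposition 2.3.** Pass to a subsequence with $(z_k,r_k)\to(z,r)$. By continuity, $(z,r)$ is a $0$-solution. Then (2.1) gives $z\in E$. If $(w^\mu,z^{-\mu})\in E$, inserting this point in (2.2) gives $r_\mu[\theta^u_\mu(z)-\theta^u_\mu(w^\mu,z^{-\mu})]\le0$. The claim follows since $r_\mu\ge1$. ∎
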